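\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\renewcommand{\algorithmicrequire}{{\bf Input:}}
\renewcommand{\algorithmicensure}{{\bf Output:}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{^{\rm T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Minimal number of matrix-vector multiplications for
orthogonalization with a non-standard inner product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $m\times n$ matrix can be orthogonalized with respect to a symmetric
positive definite matrix $A$ by $n$ matrix-vector multiplications (MV),
performed either sequentially or as one block. Imakura and Yamamoto gave
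implementations of both types and estimated $n$ MV to be the minimal cost of
the modified Gram-Schmidt method. We determine how far any algorithm can go
below $n$ MV when a loss of $A$-orthogonality $\varepsilon$ is accepted. We
assume exact arithmetic, access to $A$ only through MV, and known spectral
bounds with ratio $K\ge4$. For $\varepsilon\le1/2$, deterministic algorithms
save nothing. Randomized algorithms with success probability $2/3$ save, in
the worst case and up to integer rounding, $\Theta(\varepsilon^2n/K^{1/2})$ MV
in the sequential case and $\Theta(\varepsilon^2n/K^{2/3})$ MV in the block
case. We also treat $\varepsilon$ close to one. With $n-d$ MV, the best
attainable value of $(1+\varepsilon)/(1-\varepsilon)$ is
$\Theta(1+K(d/n)^{3/2})$ in the block case. It is $\Theta(1+K(d/n)^2)$ in the
sequential case, provided that $K\le n^2$ or $d\ge\log^2(2n)$.
\end{abstract}

\section{Introduction}
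This paper concerns the cost of computing a factorization
\begin{equation}
  Z=QR,\qquad \|Q\T AQ-I_n\|\le\varepsilon .
  \label{eq:qr}
\end{equation}
Here $Z\in\mathbb{R}^{m\times n}$ has full column rank, $R$ is upper
triangular and $A$ is symmetric positive definite (spd). Such factorizations
are used in weighted least squares and in generalized eigensolvers
\cite{Bjorck,Knyazev}, where matrix-vector multiplications (MV) with $A$ often
dominate the work.

The standard methods are of Gram-Schmidt, Cholesky QR or Householder type
\cite{Rozloznik,Lowery,Shao}. They factorize $A$ or apply it to at least $n$
vectors. Imakura and Yamamoto \cite{IY} reduced the cost of the modified
Gram-Schmidt method (MGS) from $2n$ to $n$ MV. Their MGS-HA performs the MV
sequentially, and their MGS-HP performs them as the single block $AZ$. From the
observation that $Z$ and $AZ$ determine $R$, they estimated $n$ MV to be the
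minimal cost of MGS. This observation gives an upper bound. A matching lower
bound is elementary for $\varepsilon=0$, but a computed basis is only required
to satisfy \eqref{eq:qr} for some $\varepsilon>0$.

Lower bounds on the number of MV are known for several related problems; see
\cite{Sun} for the model and \cite{HT} for exact matrix recovery. The closest
work is that of Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW}. For
fixed $\beta>0$ and large $n$, they proved that $(1-\beta)n$ MV do not suffice
to estimate reliably the smallest eigenvalue of a square Wishart matrix, whose
condition number is of order $n^2$. Their method was applied to the trace of
the inverse in \cite{Chewi} and to sparse approximation in \cite{Amsel}. For a
single spd system of large dimension and condition number $K$, the sharp order
$\sqrt K\log(1/\varepsilon)$ was established in \cite{DEM}. To our knowledge,
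no earlier result determines how many of the $n$ MV in \eqref{eq:qr} can be
omitted, or whether this number differs between sequential and block algorithms.

We answer both questions up to absolute constants, in exact arithmetic and for
$K^{-1}I\preceq A\preceq I$ with $K\ge4$ known. For $\varepsilon\le1/2$, a
deterministic algorithm needs all $n$ MV. For a randomized algorithm that
succeeds with probability $2/3$, the number of MV that can be omitted is, up to
integer rounding, of order
\[
  \frac{\varepsilon^2n}{K^{1/2}}\quad\text{(sequential MV)},\qquad
  \frac{\varepsilon^2n}{K^{2/3}}\quad\text{(one block of MV)}.
\]
Thus the count of \cite{IY} can be improved, but only slightly, and the two
types of implementation have different limits. Theorem~\ref{thm:main} also
covers $\varepsilon$ close to one, where $R$ is only a preconditioner. In that
range our sequential bounds match if $K\le n^2$ or if at least $\log^2(2n)$ MV
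are omitted. The sequential lower bound builds on the method of
\cite{BHSW,Amsel}. The main new parts are the two algorithms and the examples
that force the exponent $2/3$.

Section~\ref{sec:alg} states the results and gives the algorithms.
Section~\ref{sec:lower} proves the lower bounds, and
Section~\ref{sec:conclusion} lists what remains open.

We write $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the 2-norm and the Frobenius
norm, and $\preceq$ for the semidefinite order. The letters $c,C$ denote
positive absolute constants that may change between occurrences; numbered
constants are fixed. The relation $f\asymp g$ means $cg\le f\le Cg$. A Gaussian
matrix has independent $N(0,1)$ entries. The Wishart distribution $\cW_l(k)$ is
the law of $\Gamma\T\Gamma$ for a $k\times l$ Gaussian matrix $\Gamma$. A Haar
matrix is a uniformly distributed orthogonal matrix.

\section{Orthogonalization with fewer than $n$ MV}
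\label{sec:alg}
We first define the minimal cost and reduce \eqref{eq:qr} to the approximation
of a Gram matrix. We then give a block algorithm and a sequential algorithm.

\subsection{The minimal number of MV}
Let $\cS(m,K)$ be the set of symmetric $m\times m$ matrices with spectrum in
$[1/K,1]$. An algorithm receives $Z$ and $K$, and learns about $A\in\cS(m,K)$
only from exact products $Ax$. The vectors $x$ need not lie in the range of
$Z$, and all other computation is free. In a \emph{sequential} algorithm, $x$
may depend on earlier products. A \emph{block} algorithm chooses all vectors
before it sees any product. Both may be randomized and must satisfy
\eqref{eq:qr} with probability at least $2/3$ for every $A\in\cS(m,K)$. A
\emph{deterministic} algorithm is a sequential one that uses no randomness.

For $\varepsilon<1$, we call $\eta=2\varepsilon/(1-\varepsilon)$ the
\emph{distortion}, so that $1+\eta=(1+\varepsilon)/(1-\varepsilon)$. Let
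$\eta_{\rm det}$, $\eta_{\rm blk}$ and $\eta_{\rm seq}$ be the infima of the
distortions attainable in the three classes with at most $n-d$ MV. Put
\[
  \delta=d/n,\qquad t_{\rm b}=\delta K^{2/3},\qquad t_{\rm s}=\delta K^{1/2}.
\]

\begin{theorem}\label{thm:main}
Let $m\ge n>d\ge1$ and $K\ge2$. For every $Z$ of full column rank,
\begin{enumerate}
\item[(a)] $\eta_{\rm det}=K-1$, which is attained without any MV;
\item[(b)] $\eta_{\rm blk}\asymp t_{\rm b}^{1/2}+t_{\rm b}^{3/2}$;
\item[(c)] $c\min\{1,t_{\rm s}^{1/2}\}\le\eta_{\rm seq}
  \le C(t_{\rm s}^{1/2}+t_{\rm s}^2)$. Moreover,
  $\eta_{\rm seq}\asymp t_{\rm s}^{1/2}+t_{\rm s}^2$ if $K\le n^2$ or
  $d\ge\log^2(2n)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:count}
Let $n\ge2$, $K\ge4$ and $0<\varepsilon\le1/2$. The minimal numbers of MV for
\eqref{eq:qr} satisfy ${\rm MV}_{\rm det}=n$ and
\[
  \Big\lfloor\frac{c\varepsilon^2n}{K^{2/3}}\Big\rfloor
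  \le n-{\rm MV}_{\rm blk}\le\frac{C\varepsilon^2n}{K^{2/3}},\qquad
  \Big\lfloor\frac{c\varepsilon^2n}{K^{1/2}}\Big\rfloor
  \le n-{\rm MV}_{\rm seq}\le\frac{C\varepsilon^2n}{K^{1/2}}.
\]
\end{corollary}

The proofs are completed in Section~\ref{sec:final}. In particular, the $n$ MV
of MGS-HP are exactly optimal among block algorithms once
$K>C\varepsilon^3n^{3/2}$, and those of MGS-HA are exactly optimal among all
algorithms once $K>C\varepsilon^4n^2$. Both thresholds are sharp up to
constants. The lower bounds also apply to guarantees proved in the usual
rounding error model, because that model allows all errors to vanish.

\subsection{Reduction to the Gram matrix}
We say that $M$ \emph{$\eta$-approximates} an spd matrix $G$ if
$G\preceq M\preceq(1+\eta)G$.

\begin{proposition}\label{prop:reduce}
In each class, problem \eqref{eq:qr} is equivalent to $\eta$-approximating an
unknown $G\in\cS(n,K)$ with the same number of MV.
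\end{proposition}
\begin{proof}
Let $Z=Z_0R_0$ be the Euclidean thin QR factorization and $G=Z_0\T AZ_0$. Then
$G\in\cS(n,K)$, and one MV with $G$ costs one with $A$. Conversely, each
$G\in\cS(n,K)$ arises from $A=Z_0GZ_0\T+I-Z_0Z_0\T$, and one MV with this $A$
costs one with $G$. Associate with $R$ the matrix
$M=(1+\varepsilon)(RR_0^{-1})\T(RR_0^{-1})$. Every spd $M$ has this form, by
the Cholesky factorization. The eigenvalues of $Q\T AQ$ are those of
$(1+\varepsilon)M^{-1}G$. They lie in $[1-\varepsilon,1+\varepsilon]$ exactly
when $M$ $\eta$-approximates $G$.
\end{proof}

From now on we work with $G$. We may assume that the multiplied vectors are
orthonormal and that there are exactly $n-d$ of them. An algorithm returns $I$
whenever a step is undefined or its result is not spd.

Theorem~\ref{thm:main}(a) follows from the standard adversary argument. Run the
algorithm on $G=I$, and take a unit vector $w$ orthogonal to all multiplied
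vectors. The input $I-(1-1/K)ww\T$ gives the same output $M$, so
$1\le w\T Mw\le(1+\eta)/K$. The choice $M=I$ attains $\eta=K-1$.

\begin{proposition}\label{prop:shift}
Let $2\le K'\le K$. An algorithm with distortion $\eta$ on $\cS(n,K')$ gives
one with distortion $3\eta K/K'$ on $\cS(n,K)$, of the same class and with the
same cost and success probability.
\end{proposition}
\begin{proof}
Put $\mu=1/K'$ and apply the algorithm to $G'=(1-\mu)G+\mu I$. If $M'$
$\eta$-approximates $G'$, then $M=(M'-\mu I)/(1-\mu)$ satisfies
\[
  0\preceq M-G=\frac{M'-G'}{1-\mu}\preceq\eta(G+2\mu I)
  \preceq\eta(1+2\mu K)G. \qedhere
\]
\end{proof}

Suppose that $[V,W]$ is orthogonal and $GV$ has been computed. Then
\begin{equation}
  G=G_V+WSW\T,\quad G_V=GV(V\T GV)^{-1}V\T G,\quad S=(W\T G^{-1}W)^{-1}.
  \label{eq:schur}
\end{equation}
The matrix $G_V\succeq0$ is known. The Schur complement $S$ inherits the
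spectral bounds of $G$, and $Sy=W\T(G-G_V)Wy$ costs one MV. If $\widehat S$
$\eta$-approximates $S$, then $G_V+W\widehat SW\T$ $\eta$-approximates $G$. An
algorithm may therefore replace $G$ by $S$ and continue, with the dimension
reduced by one for each MV. Conversely, if $M$ $\eta$-approximates $G$, then
$\widetilde M=(W\T M^{-1}W)^{-1}$ $\eta$-approximates $S$, and hence
\begin{equation}
  \|S-\widetilde M\|\le\eta\|S\|.
  \label{eq:necessary}
\end{equation}

\subsection{Facts on random matrices}
We use five standard facts.

\smallskip\noindent
{\bf (F1)} A $k\times l$ Gaussian matrix $\Gamma$ with $k\ge l$ satisfies
$\sigma_{\min}(\Gamma)\ge c(k-l+1)/\sqrt k$ and
$\|\Gamma\T\Gamma-kI\|\le C\sqrt{kl}$ with probability at least $0.99$
\cite[Proposition A.3]{HMT}, \cite[Theorem 4.6.1]{Vershynin}.

\smallskip\noindent
{\bf (F2)} Let $0\preceq H\preceq LI_n$, and let $W$ consist of $d$ columns of
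a Haar matrix. With probability at least $0.99$,
\[
  \|nW\T HW-(\tr H)I\|\le C\big(\sqrt{dL\tr H}+dL\big).
\]
Indeed, $x\mapsto\|H^{1/2}x\|$ is $\sqrt L$-Lipschitz on the unit sphere, with
mean square $\tr H/n$. By concentration \cite[Theorem 5.1.4]{Vershynin}, it is
within $C\sqrt{dL/n}$ of $\sqrt{\tr H/n}$ except with probability
$0.01\cdot9^{-d}$. Apply this to $x=Wy$ for $y$ in a $1/4$-net of the unit
sphere of $\mathbb{R}^d$ with at most $9^d$ points. The norm of a symmetric
matrix is at most twice the largest modulus of its quadratic form on such a net.

\smallskip\noindent
{\bf (F3)} (Gordon's escape theorem \cite[Theorem 9.4.7]{Vershynin}.) Let
$\mathcal{T}$ be a set of unit vectors and
$w(\mathcal{T})=\E\sup_{z\in\mathcal{T}}g\T z$ for a Gaussian vector $g$. If
$\Gamma$ is Gaussian with $r\ge Cw(\mathcal{T})^2$ columns, then with
probability at least $1-2e^{-cr}$ no $z\in\mathcal{T}$ satisfies
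$\Gamma\T z=0$.

\smallskip\noindent
{\bf (F4)} (\cite[Lemma 3.4]{BHSW}, \cite[Proposition 3]{Amsel}.) Suppose that
a deterministic algorithm multiplies $B\sim\cW_n(k)$ by $j<\min\{n,k\}$
orthonormal vectors $V$. Then $B=B_V+WSW\T$, and conditionally on the products,
$S\sim\cW_{n-j}(k-j)$. To recall the reason, rotate the first vector to the
first coordinate vector and write $\Gamma=[\gamma,\Gamma_2]$. The Schur
complement $\Gamma_2\T(I-\gamma\gamma\T/\|\gamma\|^2)\Gamma_2$ has law
$\cW_{n-1}(k-1)$ and is independent of $(\gamma,\Gamma_2\T\gamma)$. Now iterate.

\smallskip\noindent
{\bf (F5)} If $S\sim\cW_d(k)$ with $k\ge d$, then
$\Pr(\|S-M\|\le c\sqrt{dk})\le0.1$ for every fixed $M$. For $d=1$, this holds
because $\chi^2_1$ has no atoms and $\chi^2_k$ has density at most $C/\sqrt k$
for $k\ge2$. For $d\ge2$, the off-diagonal part of the first column of $S$ has
the law of $\chi_kg$, with $g\in\mathbb{R}^{d-1}$ Gaussian and independent of
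$\chi_k$. A ball of given radius has the largest Gaussian measure when it is
centered at zero. So the probability is at most
$\Pr(\chi_k\|g\|\le c\sqrt{dk})$, and (F1) applies.

\subsection{A block algorithm with $n-d$ MV}
Let $G\in\cS(n,L)$, and let $[V,W]$ be a Haar matrix in which $W$ has $d$
columns. From $GV$ we can compute
\[
  \widehat\tau=\tr\big((V\T GV)^{-1}\big),\quad
  \widehat a=\frac{\tr(V\T GV)}{n},\quad
  e_1=C_1\big(\sqrt{dL\widehat\tau}+dL\big),\quad e_2=C_1\sqrt\delta,
\]
and two estimates of the missing Schur complement,
\begin{equation}
  \widehat S_1=\frac{n}{\widehat\tau-e_1}I,\qquad
  \widehat S_2=(\widehat a+e_2)I-W\T G_VW.
  \label{eq:estimates}
\end{equation}
The first treats $W\T G^{-1}W$ as a scalar matrix and is accurate when
$\tr G^{-1}$ is large. The second treats $W\T GW$ as a scalar matrix and is
accurate when $\tr G^{-1}$ is small.

\begin{lemma}\label{lem:last}
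We have $\tr G^{-1}-dL\le\widehat\tau\le\tr G^{-1}$. If $C_1$ is large enough,
then with probability at least $0.98$ both of the following hold:
\begin{enumerate}
\item[(i)] if $e_1\le\widehat\tau/2$, then $\widehat S_1$ approximates $S$ with
  distortion $4e_1/\widehat\tau$;
\item[(ii)] $\widehat S_2$ approximates $S$ with distortion
  $2e_2(\widehat\tau+e_1)/n$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim follows from Cauchy interlacing. Also,
$0\le\tr G-n\widehat a\le d$. Thus (F2), applied to $G^{-1}$ and to $G$, gives
\[
  \|nS^{-1}-\widehat\tau I\|\le e_1,\qquad \|W\T GW-\widehat aI\|\le e_2 .
\]
The first inequality yields (i). Together they give
$0\preceq\widehat S_2-S\preceq2e_2I$ and $nI\preceq(\widehat\tau+e_1)S$, which
is (ii).
\end{proof}

\begin{algorithm}[t]
\caption{A block algorithm with $n-d$ MV}\label{alg:block}
\begin{algorithmic}[1]
\REQUIRE MV access to $G\in\cS(n,K)$, and $d$ with $t_{\rm b}\le c_0$
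\ENSURE An approximation $M$ of $G$
\STATE Draw a Haar matrix $[V,W]$ and compute \fbox{$GV$}
\STATE With $L=K$, set $\widehat S=\widehat S_1$ if
  $\widehat\tau\ge nK^{1/3}$, and $\widehat S=\widehat S_2$ otherwise
\STATE $M=G_V+W\widehat SW\T$
\end{algorithmic}
\end{algorithm}

Here and below, $c_0$ is a sufficiently small constant.

\begin{proposition}\label{prop:upblk}
If $t_{\rm b}\le c_0$, then Algorithm~\ref{alg:block} has distortion at most
$Ct_{\rm b}^{1/2}$ with probability at least $0.98$.
\end{proposition}
\begin{proof}
Note that $dK=t_{\rm b}nK^{1/3}$. If $\widehat\tau\ge nK^{1/3}$, then
$e_1/\widehat\tau\le2C_1t_{\rm b}^{1/2}\le1/2$, and Lemma~\ref{lem:last}(i)
applies. Otherwise $\widehat\tau+e_1\le2nK^{1/3}$, and (ii) gives distortion at
most $4C_1\sqrt\delta K^{1/3}=4C_1t_{\rm b}^{1/2}$.
\end{proof}

\subsection{A sequential algorithm with $n-d$ MV}
The estimate $\widehat S_1$ has distortion of order $t_{\rm s}^{1/2}$ as soon
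as $\tr G^{-1}/L\ge cn/\sqrt K$. We reach this situation by repeatedly
deflating small eigenvalues, which lowers $L$. To decide when to stop, we
estimate the trace by Lanczos quadrature with a random vector, as in
\cite{BFG}. There is one difficulty. The MV spent on this test must count
towards the $n-d$ dimensions, so the test changes the matrix whose trace it
measures. The following stopping rule keeps the change small.

Let $S$ have spectrum in $[1/L,1]$, and put $\ell=\lceil\sqrt L\rceil$. The
Chebyshev residual polynomial gives a polynomial $p$ of degree less than $\ell$
with
\begin{equation}
  |1-xp(x)|\le2e^{-2\ell/\sqrt L}<1/2\qquad(1/L\le x\le1).
  \label{eq:cheb}
\end{equation}
A \emph{probe} runs the Lanczos process for $S$ from a vector $\omega$. After
$k$ MV, it has an orthonormal basis $V$ of the $k$th Krylov subspace and
$T=V\T SV$. It stops as soon as the subspace is invariant, or $k=\ell$, or
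$\tr T^{-1}\ge2L$. It returns $\widehat q=\omega\T VT^{-1}V\T\omega$.

\begin{lemma}\label{lem:probe}
Let $q=\omega\T S^{-1}\omega$, and let $S'$ be the Schur complement left by the
probe. Then $q/2\le\widehat q\le q$ and
$\tr S^{-1}-4L\le\tr S'^{-1}\le\tr S^{-1}$.
\end{lemma}
\begin{proof}
Let $\pi$ be the characteristic polynomial of $T$, with roots
$\theta_j\ge1/L$. For $0\le z<1/L$, the Galerkin residual of $(S-zI)x=\omega$
is $\pi(S)\omega/\pi(z)$. Hence
\begin{align*}
  f(z)&:=\omega\T(S-zI)^{-1}\omega-\omega\T V(T-zI)^{-1}V\T\omega\\
  &\phantom{:}=\pi(z)^{-2}\,\omega\T\pi(S)(S-zI)^{-1}\pi(S)\omega\ge0 .
\end{align*}
We must show that $f(0)\le q/2$. If the subspace is invariant, $f(0)=0$. If
$k=\ell$, then \eqref{eq:cheb} and the optimality of the Galerkin solution give
$f(0)\le q/4$. In the remaining case, take $z=1/(2L)$. Since
$S^{-1}\preceq(S-zI)^{-1}\preceq2S^{-1}$,
\[
  f(0)\le\prod_j(1-z/\theta_j)^2f(z)\le2q\exp(-\tr T^{-1}/L)\le2e^{-2}q<q/2.
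\]

By \eqref{eq:schur}, $\tr S^{-1}-\tr S'^{-1}=\tr(V\T S^{-1}V)$. By interlacing,
one Lanczos step increases $\tr T^{-1}$ by at most $L$, so $\tr T^{-1}\le3L$ at
the end. The block $E=W\T SV$ has rank at most one, and
\[
  V\T S^{-1}V=T^{-1}+T^{-1}E\T S'^{-1}ET^{-1}.
\]
The last term is positive semidefinite, has rank at most one and is bounded by
$V\T S^{-1}V\preceq LI$. Its trace is therefore at most $L$.
\end{proof}

A \emph{deflation} with parameter $\nu\ge1$ draws a Gaussian matrix $\Gamma$
with $r=\lceil C_2\nu\rceil$ columns. It multiplies $S$ by a basis of the range
of $[\Gamma,S\Gamma,\dots,S^{\ell-1}\Gamma]$, at a cost of at most $r\ell$ MV.
This is a randomized range finder for $p(S)$; compare \cite{HMT,FTU}.

\begin{lemma}\label{lem:deflate}
If $\tr S^{-1}\le4\nu L$ and $C_2$ is large enough, the Schur complement $S'$
left by the deflation satisfies $\|S'^{-1}\|\le L/16$ with probability at least
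$1-2e^{-\nu}$.
\end{lemma}
\begin{proof}
The matrix $P=p(S)$ satisfies $\frac12S^{-1}\preceq P\preceq\frac32S^{-1}$. Let
$\mathcal{T}$ be the set of unit vectors $z$ with $z\T P^{-1}z\le32/L$. By the
Cauchy-Schwarz inequality, $w(\mathcal{T})^2\le32\tr P/L\le192\nu$. Assume the
event in (F3). A unit vector $y$ orthogonal to the multiplied vectors satisfies
$\Gamma\T Py=0$, so $z=Py/\|Py\|\notin\mathcal{T}$. Since $\|Py\|\ge y\T Py$,
\[
  \frac{32}{L}<z\T P^{-1}z=\frac{y\T Py}{\|Py\|^2}\le\frac1{y\T Py}.
\]
Thus $y\T S^{-1}y<L/16$, and \eqref{eq:schur} gives the claim.
\end{proof}

\begin{algorithm}[t]
\caption{A sequential algorithm with $n-d$ MV}\label{alg:seq}
\begin{algorithmic}[1]
\REQUIRE MV access to $G\in\cS(n,K)$, and $d$ with $t_{\rm s}\le c_0$
\ENSURE An approximation $M$ of $G$
\STATE $S=G$, \ $\nu_0=c_1n/\sqrt K$, where $c_1=1/(8C_2+16)$
\FOR{$i=0,1,\dots,\lfloor\log_{16}K\rfloor$}
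\STATE $L=L_i=16^{-i}K$, \ $\nu=\nu_i=2^i\nu_0$
\STATE \fbox{Probe} with a Gaussian $\omega$, and replace $S$ by the Schur
  complement
\IF{$\widehat q\ge\nu L$}
\STATE \fbox{Multiply} $S$ by all but $d$ columns of a Haar matrix
\STATE Form $\widehat S_1$ by \eqref{eq:estimates}, with $S$ and its order in
  place of $G$ and $n$
\STATE Undo the reductions by \eqref{eq:schur} and return the resulting $M$
\ENDIF
\STATE \fbox{Deflate}, and replace $S$ by the Schur complement
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:upseq}
If $t_{\rm s}\le c_0$, then Algorithm~\ref{alg:seq} uses at most $n-d$ MV and
has distortion at most $Ct_{\rm s}^{1/2}$ with probability at least $0.9$.
\end{proposition}
\begin{proof}
We have $\nu_0=c_1d/t_{\rm s}$, so $\nu_0/d$ exceeds any required constant when
$c_0$ is small. All probes and deflations together cost at most
\[
  \sum_i(\lceil C_2\nu_i\rceil+1)\lceil\sqrt{L_i}\rceil
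  \le4(C_2+2)\nu_0\sqrt K=n/2
\]
MV. Thus the order of $S$ stays above $d$, and the total cost is at most $n-d$.

Suppose that $\|S^{-1}\|\le L_i$ at the start of stage $i$, and put
$\tau=\tr S^{-1}$. The variable $q$ has mean $\tau$ and variance at most
$2L_i\tau$. By Chebyshev's inequality and Lemma~\ref{lem:probe}, the
implications
\[
  \widehat q\ge\nu_iL_i\ \Rightarrow\ \tau\ge\nu_iL_i/2,\qquad
  \widehat q<\nu_iL_i\ \Rightarrow\ \tau\le4\nu_iL_i
\]
hold except with probability $4/\nu_i$. In the second case,
Lemma~\ref{lem:deflate} gives $\|S^{-1}\|\le L_{i+1}$ for the next stage. The
total failure probability is at most $\sum_i(4/\nu_i+2e^{-\nu_i})\le0.05$.

Assume that no failure occurs. Since $\|S^{-1}\|\ge1$ always, the test must
succeed at some stage $i$. By Lemmas~\ref{lem:probe} and \ref{lem:last}, the
final block has
\[
  \widehat\tau\ge(\nu_i/2-4-d)L_i\ge\nu_0L_i/4 .
\]
Hence $e_1/\widehat\tau\le C\sqrt{d/\nu_0}\le Ct_{\rm s}^{1/2}\le1/2$, and
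Lemma~\ref{lem:last}(i) completes the proof.
\end{proof}

\section{Analysis of lower bounds}
\label{sec:lower}
In this section, the input is random and lies in $\cS(n,K)$ with high
probability. By averaging, we can fix the random choices of the algorithm
without decreasing its probability of success on that input.

\subsection{Lower bounds for sequential algorithms}

\begin{proposition}\label{prop:lowseq}
Let $K\ge2$. A sequential algorithm with $n-d$ MV, distortion $\eta$ and
success probability at least $1/2$ has $\eta\ge c\min\{1,t_{\rm s}^{1/2}\}$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:shift}, we may assume that $K$ exceeds a large
constant. Let $B\sim\cW_n(n+s)$. By (F1), its spectrum lies in
$[cs^2/(n+s),C(n+s)]$ with probability at least $0.99$. The ratio of these
endpoints is at most $K$ for $s=\lceil C'n/\sqrt K\rceil$ with $C'$ large. The
algorithm, applied to a fixed multiple of $B$, therefore approximates $B$ with
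probability at least $0.49$.

By (F4), given the products, $S\sim\cW_d(d+s)$ and $\widetilde M$ is fixed. By
(F1) and \eqref{eq:necessary}, $\|S-\widetilde M\|\le C\eta(d+s)$ with
probability at least $0.48$. Then (F5) forces $\eta\ge c\sqrt{d/(d+s)}$.
Finally, $d+s\le d(2+C'/t_{\rm s})$.
\end{proof}

\begin{proposition}\label{prop:lowseq2}
If $2\le K\le n^2$, or if $K\ge2$ and $d\ge\log^2(2n)$, then
$1+\eta_{\rm seq}\ge ct_{\rm s}^2$.
\end{proposition}
\begin{proof}
Consider an algorithm with $n-d$ MV and distortion $\eta$.

First let $K\le n^2$. We use the output as a preconditioner for
Algorithm~\ref{alg:seq}. On success,
$\widetilde M^{-1/2}S\widetilde M^{-1/2}\in\cS(d,2+\eta)$. Put
\[
  d'=\lceil n/\sqrt K\rceil\le2n/\sqrt K,\qquad t'=\sqrt{2+\eta}\;d'/d .
\]
If $t'\le c_0$, apply Algorithm~\ref{alg:seq} to this matrix with $d-d'$ MV.
The combined algorithm uses $n-d'$ MV and has distortion $C\sqrt{t'}$ with
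probability at least $0.6$. Since $d'\sqrt K/n\ge1$,
Proposition~\ref{prop:lowseq} gives $t'\ge c$. This bound is trivial if
$t'>c_0$. Thus $2+\eta\ge c(d/d')^2\ge ct_{\rm s}^2$.

Now let $d\ge\log^2(2n)$, so that $d\ge2$. Put $s=\lfloor d/2\rfloor$, and take
$B\sim\cW_n(n-s)$ and $G=I/K+B/(Cn)$. By (F1), $G\in\cS(n,K)$ with probability
at least $0.99$. Let $U$ be an orthonormal basis of the $s$-dimensional kernel
of $B$. Let $W_j$ and $S_j$ be the complementary basis and the Schur complement
of $B$ after $n-j$ MV, and put $\Delta_j=\det(U\T W_jW_j\T U)$. Then
$\Delta_n=1$.

The columns of $W_j\T U$ form a basis of $\ker S_j$. By (F4), this subspace is
uniformly distributed given the earlier products. If the next vector is $W_jv$,
then $\Delta_{j-1}/\Delta_j$ is the squared distance of $v$ from $\ker S_j$. So
this ratio has the law ${\rm Beta}((j-s)/2,s/2)$. With $\psi$ the digamma
function, its negative logarithm has mean and variance
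\begin{align*}
  \psi(j/2)-\psi((j-s)/2)&\le s/(j-s)+2s/(j-s)^2,\\
  \psi'((j-s)/2)-\psi'(j/2)&\le6s/(j-s)^2 .
\end{align*}
Sum over $d<j\le n$, using the triangle inequality for the standard deviations.
We find that $-\log\Delta_d$ has mean at most $s\log(2/\delta)+2s$ and standard
deviation at most $\sqrt{6s}\log(2n)\le Cs$. Hence $\Delta_d^{1/s}\ge c\delta$
with probability at least $0.99$. In that case, some unit vector $x\in\ker B$
satisfies $\|W_d\T x\|^2\ge c\delta$.

Given the products, draw an independent copy $B'$ of $B$, and define $G'$ and
$S_d'$ accordingly. By Jensen's inequality, the output approximates both $G$
and $G'$ with probability at least $0.66^2$. Then $G'\preceq(1+\eta)G$. By
(F4), $x\T B'x\ge x\T W_dS_d'W_d\T x$, and given $B$ the right-hand side has
the law of $\|W_d\T x\|^2\chi^2_{d-s}$. Therefore, with positive probability,
\[
  c\delta^2\le x\T G'x\le(1+\eta)\,x\T Gx=(1+\eta)/K. \qedhere
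\]
\end{proof}

\subsection{Lower bound for block algorithms with small distortion}
For block algorithms we use inputs $OHO\T$, where $O$ is a Haar matrix
independent of $H$. We disclose $O$ after the vectors have been chosen, which
can only help the algorithm. It must then approximate $H$ from $O$ and $HV$,
where $[V,W]$ is a Haar matrix determined by $O$.

The first example has a cluster of about $nK^{-2/3}$ eigenvalues of order $1/K$.
It is an affine image of a well-conditioned Wishart matrix, so (F4) still
describes the unobserved part exactly.

\begin{proposition}\label{prop:lowblk}
There is a constant $K_0$ such that $\eta_{\rm blk}\ge ct_{\rm b}^{1/2}$
whenever $K\ge K_0$ and $t_{\rm b}\le1$.
\end{proposition}
\begin{proof}
Put $r=\lceil C_3nK^{-2/3}\rceil$ and $\rho=r/n$. We choose $C_3$ large and
then $K_0$ large. Until the last step, the other constants do not depend on
$C_3$. Since $nK^{-2/3}\ge d$, we have
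\[
  r\ge C_3d,\qquad C_3K^{-2/3}\le\rho\le2C_3K^{-2/3}\le1/2 .
\]
Let $nB\sim\cW_n(2n)$, partitioned into diagonal blocks of orders $n-r$ and
$r$. The matrix $T=B_{22}-B_{21}B_{11}^{-1}B_{12}$ satisfies
$nT\sim\cW_r(n+r)$. By (F1), with probability at least $0.98$,
\begin{equation}
  cI\preceq B\preceq CI,\qquad\|T-I\|\le C_4\sqrt\rho .
  \label{eq:good}
\end{equation}
Set $\theta=1-2C_4\sqrt\rho$, $\Sigma=\diag(I_{n-r},\rho I_r)$ and
\[
  H=\Sigma^{1/2}\big(B-\theta\diag(0,I_r)\big)\Sigma^{1/2}.
\]
Under \eqref{eq:good}, the spectrum of $T-\theta I$ lies in
$[C_4\sqrt\rho,3C_4\sqrt\rho]$. So $H$ is spd, and
\[
  H^{-1}=\diag(B_{11}^{-1},0)+J(T-\theta I)^{-1}J\T,\qquad
  J=\begin{bmatrix}-B_{11}^{-1}B_{12}\\ \rho^{-1/2}I\end{bmatrix}.
\]
Since $\rho^{-1}I\preceq J\T J\preceq C\rho^{-1}I$, we obtain
\[
  \|H\|\le C,\qquad\|H^{-1}\|\le C\rho^{-3/2},\qquad
  \tr H^{-1}\ge cr\rho^{-3/2}.
\]
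For large $C_3$, a fixed multiple of $H$ thus belongs to $\cS(n,K)$.

Apply (F2) to $H^{-1}$, using $d/r\le1/C_3$. Apply it also to $\Sigma^{-1}$,
using $\tr\Sigma^{-1}\le2n$ and $d\|\Sigma^{-1}\|\le n$. Outside a further
event of probability $0.02$, the matrices $S=(W\T H^{-1}W)^{-1}$ and
$\Psi=W\T\Sigma^{-1}W$ satisfy
\begin{equation}
  \|S\|\le C\sqrt\rho,\qquad\|\Psi\|\le C.
  \label{eq:smallS}
\end{equation}

Now condition only on $O$ and $HV$. Knowing $HV$ is equivalent to knowing
$B\Sigma^{1/2}V$. The columns of $\Sigma^{-1/2}W\Psi^{-1/2}$ form an
orthonormal basis of the orthogonal complement of the range of $\Sigma^{1/2}V$.
By (F4),
\[
  H=H_0+W\Psi^{-1/2}S_B\Psi^{-1/2}W\T,\qquad nS_B\sim\cW_d(n+d),
\]
where $H_0$ is known. Thus $S=W\T(H-H_V)W$ differs from
$\Psi^{-1/2}S_B\Psi^{-1/2}$ by a known matrix. With probability at least $0.6$,
the algorithm succeeds and \eqref{eq:good} and \eqref{eq:smallS} hold. By
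\eqref{eq:necessary}, $S_B$ is then within $\eta\|\Psi\|\|S\|\le C\eta\sqrt\rho$
of a known matrix. By (F5), $\eta\sqrt\rho\ge c\sqrt\delta$. Hence
$\eta\ge c\sqrt{\delta/\rho}\ge ct_{\rm b}^{1/2}$.
\end{proof}

\subsection{Lower bound for block algorithms with large distortion}
In the second example, a Schur complement of the input is chosen from a finite
set, and we show that the products do not identify the choice. We need the
following bound on the Kullback-Leibler divergence ${\rm KL}$.

\begin{lemma}\label{lem:kl}
Let $\xi$ be a standard Gaussian vector in a Euclidean space. Let $h$ be an
$a$-Lipschitz map of this space into a subspace of dimension at most $k$, where
$a\le1/2$ and $\|\E h(\xi)\|\le a\sqrt k$. Then
${\rm KL}(\xi+h(\xi)\,\|\,\xi)\le4ak$.
\end{lemma}
\begin{proof}
The map $x\mapsto x+h(x)$ is a bi-Lipschitz bijection. By a change of
variables, the divergence equals
\[
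  \E\big[\langle\xi,h(\xi)\rangle+\tfrac12\|h(\xi)\|^2
  -\log\det(I+h'(\xi))\big].
\]
Almost everywhere, $h'$ has norm at most $a$ and rank at most $k$. Integration
by parts gives $\E\langle\xi,h\rangle=\E\tr h'\le ak$. The Gaussian Poincar\'e
inequality gives $\E\|h\|^2\le\|\E h\|^2+\E\|h'\|_{\rm F}^2\le2a^2k$. Finally,
$-\log\det(I+h')\le-k\log(1-a)\le2ak$.
\end{proof}

\begin{proposition}\label{prop:lowblk2}
For all $K\ge2$ and $1\le d<n$, we have $1+\eta_{\rm blk}\ge ct_{\rm b}^{3/2}$.
\end{proposition}
\begin{proof}
Put $r=\lceil d/2\rceil$, and partition all matrices according to $n=(n-r)+r$.

\emph{The finite set.} There are $N\ge\max\{2,2^{r^2/5}\}$ matrices
$0\preceq P_j\preceq2I_r$ such that each pair $i\ne j$, in a suitable order,
admits a vector $y$ with
\begin{equation}
  \|y\|^2\le2,\qquad P_iy=0,\qquad y\T P_jy\ge1/4 .
  \label{eq:packing}
\end{equation}
For $r=1$, take $0$ and $1$. For $r\ge2$, take a maximal $1/2$-separated set
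$\{Y_j\}$ in the 2-norm unit ball of
$\lfloor r/2\rfloor\times\lceil r/2\rceil$ matrices. By comparison of volumes,
it has at least $2^{\lfloor r/2\rfloor\lceil r/2\rceil}$ elements. Put
$P_j=[I,Y_j]\T[I,Y_j]$. Then \eqref{eq:packing} holds for $y=(-Y_iv;v)$, where
$v$ is a unit vector with $\|(Y_j-Y_i)v\|\ge1/2$.

\emph{The input.} Write $W=(W_1;W_2)$. The matrix $W_2\T$ has the law of the
first $d$ rows of $\Gamma(\Gamma\T\Gamma)^{-1/2}$, with $\Gamma$ an $n\times r$
Gaussian matrix. By (F1), there is $c_2\le1$ such that
\begin{equation}
  \sigma_{\min}(W_2\T)\ge c_2\sqrt\delta
  \label{eq:goodW}
\end{equation}
with probability at least $0.98$. Put $\sigma=\alpha c_2\sqrt\delta$ and
$D=\diag(I,\sigma I_r)$, where the constant $\alpha\le1/8$ is chosen at the end.

Let $\mathcal{H}$ be the space of symmetric matrices whose trailing block is
zero, with the Frobenius norm. Let $\xi$ be standard Gaussian in $\mathcal{H}$.
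Since $\E\|\xi\|\le C\sqrt n$, we can take $\beta=c_3/\sqrt n$ with $c_3\le1/2$
so that the convex set $\mathcal{C}=\{\xi:\|\beta\xi\|\le1/2\}$ has probability
at least $0.99$. Put
\[
  X=I+\beta\xi_{11},\qquad F=\beta\xi_{12},\qquad
  \varphi(\xi)=F\T X^{-1}F/\beta\quad(\xi\in\mathcal{C}).
\]
On $\mathcal{C}$ we have $\|X^{-1}F\|\le1$. The derivative of $\varphi$ in a
direction $\zeta\in\mathcal{H}$ is $-J\T\zeta J$ with $J=(-X^{-1}F;I)$, so
$\varphi$ is $2$-Lipschitz in the Frobenius norm. Extend it to $\mathcal{H}$,
with the same constant, by projecting onto $\mathcal{C}$. For an independent
uniform index $j$, define
\[
  B=\begin{bmatrix}X&F\\F\T&\beta(\varphi(\xi)+\sqrt rP_j)\end{bmatrix},\qquad
  H=\frac1KI+\frac16DBD .
\]
On $\mathcal{C}$ we have $0\preceq B\preceq3I$, and hence $H\in\cS(n,K)$.

\emph{An accurate output identifies $j$.} For spd $M$, define $M^\sharp$ by
$y\T M^\sharp y=\min_x(x;y)\T M(x;y)$. On $\mathcal{C}$,
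\[
  (x;y)\T DBD(x;y)=\|X^{1/2}(x+\sigma X^{-1}Fy)\|^2
  +\sigma^2\beta\sqrt r\,y\T P_jy .
\]
Since $\|\sigma X^{-1}F\|\le1$, it follows that
$T_j\preceq H^\sharp\preceq2T_j$, where $T_j=I/K+\sigma^2\beta\sqrt rP_j/6$. A
successful output $M$ therefore satisfies
$T_j\preceq M^\sharp\preceq2(1+\eta)T_j$. Suppose that
\begin{equation}
  1+\eta<K\sigma^2\beta\sqrt r/96 .
  \label{eq:contra}
\end{equation}
By \eqref{eq:packing}, no $M^\sharp$ satisfies these inequalities for two
indices. So $M$ identifies $j$, and \eqref{eq:goodW} holds, with probability at
least $0.66-0.02$. We may fix $O$ such that \eqref{eq:goodW} holds and $j$ is
recovered from $HV$ with probability at least $0.6$ over $(j,\xi)$.

\emph{The products do not identify $j$.} Put $E=\sigma W_1W_2^\dagger$ and
$\Omega=(E;I_r)$. Then $\|E\|\le\alpha$ and $D\Omega=\sigma WW_2^\dagger$, so
$\Omega\T DV=0$. Consequently $HV$ is a function of
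\[
  B-\Omega B_{22}\Omega\T=\diag(I,0)+\beta\widetilde\xi,\qquad
  \widetilde\xi=\xi-\mathcal{L}\big(\varphi(\xi)+\sqrt rP_j\big),
\]
where
\[
  \mathcal{L}(Y)=\begin{bmatrix}EYE\T&EY\\YE\T&0\end{bmatrix},\qquad
  \|\mathcal{L}(Y)\|_{\rm F}\le2\alpha\|Y\|_{\rm F}.
\]
Since $\|\sqrt rP_j\|_{\rm F}\le2r$, Lemma~\ref{lem:kl} applies to
$h=-\mathcal{L}(\varphi-\E\varphi+\sqrt rP_j)$ with $a=4\alpha$ and $k=r^2$.
For every $j$, the law of $\widetilde\xi$ thus has divergence at most
$16\alpha r^2$ from the law of $\xi-\mathcal{L}(\E\varphi)$. The latter does
not depend on $j$, and under it $j$ is recovered with probability at most
$1/N$. As in Fano's inequality, data processing gives
\[
  16\alpha r^2\ge0.6\log(0.6N)+0.4\log\frac{0.4}{1-1/N}\ge c\log N\ge cr^2 .
\]
The middle inequality holds because its left-hand side is positive for all
$N\ge2$ and is asymptotic to $0.6\log N$. For small $\alpha$ this is a
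contradiction. Hence \eqref{eq:contra} fails, and
$1+\eta\ge cK\delta^{3/2}=ct_{\rm b}^{3/2}$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:count}}
\label{sec:final}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) was proved after Proposition~\ref{prop:reduce}. Let
$(t,a)=(t_{\rm b},3/2)$ or $(t_{\rm s},2)$, so that $t^a=K\delta^a$.

For $t\le c_0$, the upper bounds are Propositions~\ref{prop:upblk} and
\ref{prop:upseq}. For $t>c_0$, put $K'=(c_0/\delta)^a<K$. If $K'\ge2$,
Proposition~\ref{prop:shift} gives distortion at most $CK/K'\le Ct^a$. If
$K'<2$, the output $M=I$ has distortion $K-1\le2K/K'\le Ct^a$.

Next, $\eta\ge c\min\{1,t^{1/2}\}$ in both classes. For sequential algorithms
this is Proposition~\ref{prop:lowseq}. For block algorithms, put
$K''=\min\{K,\delta^{-3/2}\}$. If $K''\ge K_0$, apply
Proposition~\ref{prop:lowblk} to $\cS(n,K'')\subseteq\cS(n,K)$. Otherwise
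$\min\{1,t_{\rm b}\}=\delta(K'')^{2/3}\le C\delta$, and
Proposition~\ref{prop:lowseq} suffices. This settles $t\le1$. For $t>1$ it
gives $\eta\ge c(1+\eta)$, so Propositions~\ref{prop:lowblk2} and
\ref{prop:lowseq2} yield $\eta\ge ct^a$ under the stated conditions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
Here $2\varepsilon\le\eta\le4\varepsilon\le2<K-1$. Theorem~\ref{thm:main} gives
all claims except the upper bound on $n-{\rm MV}_{\rm seq}$ for $K>n^2$. (An
algorithm with no MV is covered by $d=n-1$.) For $n^2<K\le C_5n^2$, that bound
follows from the case $K=n^2$.

For $K>C_5n^2$ with $C_5$ large, (F1) shows that a fixed multiple of
$B\sim\cW_n(n)$ lies in $\cS(n,K)$ with probability at least $0.99$. After
$n-1$ MV, $S\sim\chi^2_1$ by (F4), and success requires
$\widetilde M/3\le S\le\widetilde M$. The density of $\log\chi^2_1$ is at most
$(2\pi e)^{-1/2}$, so this event has probability at most
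$(2\pi e)^{-1/2}\log3<0.3$. Hence ${\rm MV}_{\rm seq}=n$.
\end{proof}

\section{Conclusions}
\label{sec:conclusion}
We have determined, in exact arithmetic and up to constant factors, how many of
the $n$ MV used by MGS-HA and MGS-HP can be omitted. For $K\ge4$ and
$\varepsilon\le1/2$, no deterministic algorithm can omit any. Up to integer
rounding, randomized algorithms can omit a fraction of order
$\varepsilon^2K^{-1/2}$ with sequential MV and $\varepsilon^2K^{-2/3}$ with one
block, and no more. Our algorithms serve to show that the lower bounds are
sharp. We have not optimized their constants or analyzed their rounding errors.

Two questions remain. The order of $\eta_{\rm seq}$ is not determined when
$K>n^2$ and $d<\log^2(2n)$, although this does not affect
Corollary~\ref{cor:count}. It is also open how many blocks of MV are needed to
pass from the exponent $2/3$ to the exponent $1/2$.

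\end{document}
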